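# Diffusion LMS With Adaptive Combiners Over Untrusted Networks: The Worst-Case Limit of Cooperation Under Bounded Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines, up to a constant factor, the worst-case accuracy with which a network with limited communication can track a random walk when an unknown set of nodes sends arbitrary messages. Let $\varepsilon$ be the variance of the increments. Suppose that a node is joined to $n$ honest nodes of unit noise level by honest paths of at most $D\le\varepsilon^{-1/2}$ bidirectional links. For small $\varepsilon$, i.i.d. regressors with known nonsingular local covariances, and a polynomially long horizon, we prove two results. i) A diffusion least-mean squares (LMS) algorithm with a convex adaptive combiner, sending one quantized estimate per iteration, has time-averaged mean-square deviation $O(\sqrt{\varepsilon/n}+\sqrt D\,\varepsilon^{3/4})$ against any number of attackers. ii) On a certain scalar Gaussian network with noisy relays, no algorithm improves this order unless some link carries more than $2^{D/7}/(64n^2)$ bits. The lower bound allows arbitrary interaction and randomization. It assumes that the attackers see the parameter and the past data, and that no secret keys are shared in advance. With trusted nodes or unlimited bandwidth, the second term drops to $D\varepsilon$.

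*Index Terms*—Adaptive combiners, adaptive networks, Byzantine attacks, communication complexity, diffusion, distributed estimation, tracking.

## I. INTRODUCTION

Cooperation lets a network of noisy sensors act as one accurate sensor. For a random walk with increments of variance $\varepsilon$, one sensor of unit noise level has a mean-square deviation (MSD) of about $\sqrt\varepsilon$, whereas $n$ sensors together attain about $\sqrt{\varepsilon/n}$. Diffusion strategies [2] pursue this gain by having each node combine the estimates of its neighbors. Their success depends on how much weight each neighbor receives.

Takahashi, Yamada, and Sayed [1] proposed to learn these weights online from a local minimum variance problem, so that unreliable neighbors are discounted without prior knowledge of the network. Their analysis treats the weights as independent of the estimation errors. Later work identified weights that match centralized LMS for small stepsizes and a common regressor covariance [3], and introduced a decoupled scheme in which every node keeps a purely local filter [4]. In these works, all nodes follow the algorithm.

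A neighbor may also be dishonest, and it can then exploit adaptive weights [5]. Resilient estimators guarantee convergence through attack detection or redundancy of the graph [7], [8]. The rule of [6] tests neighbors against local data and tolerates any number of attackers, with a guarantee stated relative to noncooperative operation. Gains from cooperation among dishonest users are known for prediction with expert advice [9] and for bandits [10]. These results leave a basic question open: how much of the gain of a large network survives when the reliability of every neighbor has to be learned?

In this paper, we answer this question in the worst case over networks. Suppose that $n$ honest nodes of unit noise level are reachable through honest paths of length $D\le\varepsilon^{-1/2}$. For polynomially long horizons and communication subexponential in $D$, the best time-averaged MSD that can be guaranteed has order
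$$\sqrt{\varepsilon/n}+\sqrt D\,\varepsilon^{3/4}.\tag{1}$$
The exact conditions are given in Corollary 6.1. Cooperation is thus worth only about $\min\{n,1/(D\sqrt\varepsilon)\}$ nodes. The floor in (1) is the geometric mean of the noncooperative error $\sqrt\varepsilon$ and the error $D\varepsilon$ caused by propagation delay. It is attained by an adaptive combiner of the kind advocated in [1], with no independence assumption on the weights. In the worst case, no routing, voting, reputation, or coding scheme within the communication budget can improve its order. To our knowledge, both bounds are new.

The proofs use several earlier ideas.

- The private filters follow [4], and accumulated disagreements are familiar from proportional-integral consensus [15].
- The passage from local orthogonality and agreement to global accuracy appears in [11]–[13], and agreement among estimators goes back to [14]. Our additional step shows that the disagreement has little power at low frequencies, which yields the exponent $3/4$.
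- The lower bound uses covering graphs as in [17], information complexity as in [18], and spectral measures built from Chebyshev polynomials as in [19]. Its new ingredient is a Gaussian field that hides independent sensors among correlated copies.

Section II describes the model, and Section III derives the combiner. Sections IV and V establish the upper and lower bounds. Section VI compares them, and Section VII concludes.

### A. Notation

All quantities are real. Regressors are rows and other vectors are columns. We write $|\cdot|$ for the Euclidean or operator norm, and $\|x\|_p=(\mathrm E|x|^p)^{1/p}$. For random sequences on $i=1,\dots,T$, let
$$\langle x,y\rangle\triangleq\frac1T\sum_{i=1}^T\mathrm E\,x_i^{\mathsf T}y_i,\qquad\|x\|^2\triangleq\langle x,x\rangle .$$
The delayed sequence is $x^-_i=x_{i-1}$ with $x_0=0$, so that $\|x^-\|\le\|x\|$. Total variation distance is denoted by $\mathrm{TV}$, and mutual information in nats by $I(\cdot\,;\cdot)$. Positive constants $C$ and $c$ depend only on the numbers $M$ and $\kappa$ introduced below.

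## II. TRACKING OVER UNTRUSTED NETWORKS

Consider an undirected graph with $N$ nodes, and let $\mathcal N_k$ consist of node $k$ and its neighbors. At time $i=1,\dots,T$, node $k$ observes $u_{k,i}\in\mathbb R^{1\times M}$ and
$$d_k(i)=u_{k,i}w_i+v_k(i),\qquad w_i=w_{i-1}+q_i,\qquad w_0=0.\tag{2}$$
Put $R_k=\mathrm E\,u_{k,i}^{\mathsf T}u_{k,i}$ and
$$\Gamma_{k,i}=R_k^{-1}u_{k,i}^{\mathsf T}u_{k,i}-I_M,\qquad \tilde v_{k,i}=R_k^{-1}u_{k,i}^{\mathsf T}v_k(i).$$
The noise level of node $k$ is $\sigma_k^2=\mathrm E|\tilde v_{k,i}|^2$, and the drift level is $\varepsilon=\mathrm E|q_i|^2\in(0,1]$.

**Assumption 2.1 (Data model):**

a) The variables $q_i,u_{k,i},v_k(i)$ are mutually independent, and their laws do not depend on $i$. Both $q_i$ and $v_k(i)$ have zero mean.

b) The matrix $R_k$ is nonsingular and known to node $k$.

c) For some $\kappa\ge1$, we have $\|\Gamma_{k,i}\|_8\le\kappa$, $\|\tilde v_{k,i}\|_8\le\kappa\sigma_k$, and $\|q_i\|_8\le\kappa\sqrt\varepsilon$.

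The *scalar Gaussian model* is the case $M=1$, $u_{k,i}=1$, with Gaussian noise and increments. It satisfies c) with $\kappa=2$.

In iteration $i$, each node sends its neighbors messages computed from its earlier data and earlier received messages. It then receives their messages, outputs an estimate $\psi_{k,i}$ of $w_i$, and observes its data of time $i$. A *$b$-bit algorithm* sends at most $b$ bits per iteration in each direction of each link. Algorithms may use independent private random seeds and a public seed, but no secret keys are shared in advance.

An unknown fixed set of nodes are *attackers*, and the others are *honest*. Let $\mathcal F_i$ be generated by $w_1,\dots,w_i$, the data of all nodes before time $i$, and an independent seed held by the attackers. In iteration $i$, attackers may send any functions of these variables, of the public seed, and of the messages they received earlier. They may collude and may send different messages to different neighbors. A path is honest if all its nodes are honest.

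With $e_{k,i}\triangleq w_i-\psi_{k,i}$, the performance measure is the time-averaged MSD
$$\eta_k\triangleq\|e_k\|^2 .$$

## III. ADAPTIVE COMBINERS

### A. Problem Formulation

Following [1], a node seeks the combination of its candidate estimates $y_j$ that has the smallest mean-square error. A convex combination $\psi$ is optimal exactly when
$$\mathrm E\,(w-\psi)^{\mathsf T}(y_j-\psi)\le0\quad\text{for all }j.\tag{3}$$
The unknown error in (3) has an observable substitute,
$$z_{k,i}(x)\triangleq R_k^{-1}u_{k,i}^{\mathsf T}\big(d_k(i)-u_{k,i}x\big)=(I_M+\Gamma_{k,i})(w_i-x)+\tilde v_{k,i}.\tag{4}$$
For $\mathcal F_i$-measurable $x$, its conditional mean is $w_i-x$, whatever the attackers do. We use it to enforce (3) on average over time. The weights themselves need not converge.

### B. Choice of Candidates

We use three kinds of candidates. The first are the previous estimates of the nodes in $\mathcal N_k$. The second are private LMS filters driven only by local data. The third are obtained from the node's own previous estimate by adding or subtracting a leaky sum of its past disagreements with one neighbor. Both ends of a link can compute this sum, which is essential to the analysis.

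### C. Adaptive Solution

Fix a finite set $\mathcal M$ of stepsizes in $(0,\mu_0]$, where $\mu_0=1/(1+21\kappa^2)$. Let $B=T^{1/8}$ and $\nu=T^{-3/4}$. Node $k$ keeps a private filter $s^\mu_{k,i}$ for each $\mu\in\mathcal M$. Denote by $o_{k,i}$ the one with the largest stepsize, and by $\mathcal P_\rho$ the metric projection onto the ball of radius $\rho$ about $o_{k,i}$.

> **Diffusion LMS With Disagreement Memory (node $k$)**
>
> Start with $\psi_{k,0}=s^\mu_{k,1}=g^\mu_{\ell k,0}=0$ and uniform weights $c_j(1)$. For $i=1,\dots,T$:
>
> 1. *Exchange:* Broadcast $\psi_{k,i-1}$, with each entry rounded to the nearest multiple of $1/T$ in $[-T^2,T^2]$. For $\ell\in\mathcal N_k$, let $x_{\ell k,i}$ be $\mathcal P_{2B}$ applied to the message of node $\ell$.
> 2. *Memory update:* $g^\mu_{\ell k,i}=(1-\mu)g^\mu_{\ell k,i-1}+x_{\ell k,i}-x_{kk,i}$.
> 3. *Combination:* Let $y_{1,i},\dots,y_{m_k,i}$ list the vectors
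> $$x_{\ell k,i},\qquad \mathcal P_{2B}(s^\mu_{k,i}),\qquad x_{kk,i}\pm g^\mu_{\ell k,i}\qquad(\ell\in\mathcal N_k,\ \mu\in\mathcal M).$$
> Set $\phi_{k,i}=\sum_jc_j(i)y_{j,i}$ and output $\psi_{k,i}=\mathcal P_B(\phi_{k,i})$.
> 4. *Combiner update:* $c_j(i+1)\propto c_j(i)\exp\{\nu\,z_{k,i}(\psi_{k,i})^{\mathsf T}(y_{j,i}-o_{k,i})\}$, normalized to sum to one.
> 5. *Adaptation:* $s^\mu_{k,i+1}=s^\mu_{k,i}+\mu\,z_{k,i}(s^\mu_{k,i})$.

Step 4 is the exponentiated gradient rule [16]. Each message has $O(M\log T)$ bits.

**Remark 3.1:** A node needs no knowledge of the topology beyond its neighbors, of the noise levels, or of the number of attackers. If $\mathcal M$ is a dyadic grid, it does not need $n$ or $D$ either.

## IV. MEAN-SQUARE PERFORMANCE ANALYSIS

In this section, we bound $\eta_k$ under an arbitrary attack. Let $H\ge1$ be an upper bound on $\sigma_k$, $\ln m_k$, and $1/\mu$ for all honest $k$ and all $\mu\in\mathcal M$. For a sufficiently large constant $C_0=C_0(M,\kappa)$, define
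$$\gamma\triangleq C_0H^6T^{-1/4},\qquad\bar\varepsilon\triangleq\varepsilon+2\gamma.\tag{5}$$

### A. Private Filters

The error $a^\mu_{k,i}\triangleq w_i-s^\mu_{k,i}$ starts from $a^\mu_{k,1}=q_1$ and obeys
$$a^\mu_{k,i+1}=(1-\mu)a^\mu_{k,i}-\mu\big(\Gamma_{k,i}a^\mu_{k,i}+\tilde v_{k,i}\big)+q_{i+1}.\tag{6}$$
In particular, $\mathrm E[a^\mu_{k,i+1}\mid\mathcal F_i]=(1-\mu)a^\mu_{k,i}$.

**Lemma 4.1:** For every honest $k$,
$$\mathrm E|a^\mu_{k,i}|^2\le\mu\sigma_k^2+\varepsilon/\mu,\qquad\|a^\mu_{k,i}\|_8\le CH.$$
If $\bar a$ is the average of $a^\mu_p$ over $n$ honest nodes with $\sigma_p\le1$, then
$$\mathrm E|\bar a_i|^2\le F_n(\mu)\triangleq\frac{1+\kappa^2\mu}{2-\mu}\Big(\frac\mu n+\frac\varepsilon\mu\Big).\tag{7}$$

*Proof:* The terms in (6) are orthogonal. Omitting $k$ and $\mu$ from the notation,
$$\mathrm E|a_{i+1}|^2\le\big((1-\mu)^2+\kappa^2\mu^2\big)\mathrm E|a_i|^2+\mu^2\sigma_k^2+\varepsilon .$$
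The first coefficient is at most $1-\mu$, which gives the first bound.

For random vectors with $\mathrm E[Y\mid X]=0$, we have $\|X+Y\|_8^2\le\|X\|_8^2+7\|Y\|_8^2$ [20]. Hence
$$\|a_{i+1}\|_8^2\le(1-\mu)^2\|a_i\|_8^2+21\kappa^2\big(\mu^2\|a_i\|_8^2+\mu^2\sigma_k^2+\varepsilon\big).$$
Since $\mu\le\mu_0$, it follows that $\|a_i\|_8^2\le21\kappa^2(\mu\sigma_k^2+\varepsilon/\mu)\le CH^2$.

Finally, the middle terms of (6) are orthogonal across nodes. Therefore
$$\mathrm E|\bar a_{i+1}|^2-(1-\mu)^2\mathrm E|\bar a_i|^2\le\frac{\mu^2}n\Big(1+\kappa^2\Big(\mu+\frac\varepsilon\mu\Big)\Big)+\varepsilon\le(1+\kappa^2\mu)\Big(\frac{\mu^2}n+\varepsilon\Big),$$
which gives (7). ∎

### B. Optimality Condition in Closed Loop

For honest nodes $k$ and $\ell\in\mathcal N_k$, and for $\mu\in\mathcal M$, define the disagreement and its leaky sum:
$$\delta_i\triangleq\psi_{\ell,i}-\psi_{k,i}=e_{k,i}-e_{\ell,i},\qquad g_i\triangleq(1-\mu)g_{i-1}+\delta_i,\qquad g_0=0.\tag{8}$$
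Without rounding and projection, the memory $g^\mu_{\ell k,i}$ would equal $g_{i-1}$. The following version of (3) is proved in the Appendix.

**Lemma 4.2:** For each of the sequences $y=\psi_\ell^-$, $y=s_k^\mu$, and $y=\psi_k^-\pm g^-$,
$$\langle e_k,\,y-\psi_k\rangle\le\gamma.\tag{9}$$

### C. Disagreement Between Honest Neighbors

**Lemma 4.3:** For honest neighbors $k$ and $\ell$,
$$\eta_k\le\eta_\ell+\bar\varepsilon,\qquad\|\delta\|^2\le4\bar\varepsilon,\qquad\|g\|^2\le6\bar\varepsilon/\mu.$$

*Proof:* Let $f=w-\psi_\ell^-=e_\ell^-+q$. Since $q_i$ is independent of $\mathcal F_{i-1}$, we have $\|f\|^2\le\eta_\ell+\varepsilon$. Also, $\psi_\ell^--\psi_k=e_k-f$, so
$$2\langle e_k,\psi_\ell^--\psi_k\rangle=\eta_k-\|f\|^2+\|\psi_\ell^--\psi_k\|^2.\tag{10}$$
Together with (9), this gives
$$\eta_k+\|\psi_\ell^--\psi_k\|^2\le\eta_\ell+\bar\varepsilon,\tag{11}$$
which proves the first claim.

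Relations (10) and (11) also hold when the two indices coincide. Thus $\|\psi_\ell^--\psi_\ell\|^2\le\bar\varepsilon$. For the second claim, we may assume by symmetry that $\eta_\ell\le\eta_k$. Then (11) gives $\|\psi_\ell^--\psi_k\|^2\le\bar\varepsilon$, and the triangle inequality yields $\|\delta\|\le2\sqrt{\bar\varepsilon}$.

For the last claim, (10) with coinciding indices shows that $\langle e_k,\psi_k^--\psi_k\rangle\ge-\varepsilon/2$. Applying (9) to $y=\psi_k^-\pm g^-$, we obtain
$$|\langle e_k,g^-\rangle|\le\gamma+\varepsilon/2=\bar\varepsilon/2.$$
The corresponding sum at node $\ell$ is $-g$, so the same bound holds for $e_\ell$. Subtracting gives $|\langle\delta,g^-\rangle|\le\bar\varepsilon$. Now square (8):
$$\|g\|^2\le(1-\mu)^2\|g\|^2+2\bar\varepsilon+4\bar\varepsilon .$$
The claim follows because $1-(1-\mu)^2\ge\mu$. ∎

A slowly varying disagreement of power $\bar\varepsilon$ would make $\|g\|^2$ of order $\bar\varepsilon/\mu^2$. Lemma 4.3 says that, at low frequencies, it behaves like white noise instead. It is therefore nearly uncorrelated with every slow filter in the network.

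**Lemma 4.4:** Let $p$ be any honest node with $\sigma_p\le1$, at any distance from the honest neighbors $k$ and $\ell$. Then
$$|\langle e_k-e_\ell,\,a_p^\mu\rangle|\le5\mu\sqrt{\bar\varepsilon}+6\bar\varepsilon .$$

*Proof:* Write $a=a^\mu_p$. Since $g_{i-1}$ is $\mathcal F_{i-1}$-measurable, (6) and (8) give
$$\mathrm E\,g_i^{\mathsf T}a_i=\mathrm E\,\delta_i^{\mathsf T}a_i+(1-\mu)^2\,\mathrm E\,g_{i-1}^{\mathsf T}a_{i-1}.$$
Averaging over $i$,
$$\langle\delta,a\rangle=\mu(2-\mu)\langle g,a\rangle+(1-\mu)^2\,\mathrm E\,g_T^{\mathsf T}a_T/T.$$
Every honest output lies within $B$ of a private filter, so $\|e_{k,i}\|_2\le CHB$, and likewise for $\ell$. Hence $\|g_T\|_2\le CH^2B$, and the last term is at most $CH^3B/T\le\gamma$ in modulus. By Lemmas 4.1 and 4.3, the first term has modulus at most
$$2\mu\sqrt{6\bar\varepsilon/\mu}\,\sqrt{\mu+\varepsilon/\mu}\le5\sqrt{\bar\varepsilon}\,(\mu+\sqrt\varepsilon).\qquad∎$$

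### D. Mean-Square Deviation

Let $p$ have $\sigma_p\le1$ and be joined to $k$ by an honest path of length at most $D$. Applying (9) at node $p$ with $y=s_p^\mu$ gives
$$\eta_p-\langle e_p,a_p^\mu\rangle\le\gamma.$$
We move this inequality along the path, using Lemmas 4.3 and 4.4 on each link:
$$\eta_k-\langle e_k,a_p^\mu\rangle\le\gamma+D\big(5\mu\sqrt{\bar\varepsilon}+7\bar\varepsilon\big)\le D\big(5\mu\sqrt{\bar\varepsilon}+8\bar\varepsilon\big).$$
Average over $n$ such nodes, and use $2\langle e_k,\bar a\rangle\le\eta_k+\|\bar a\|^2$ together with (7). This proves our first main result.

**Theorem 4.5 (Performance Under Any Attack):** Let Assumption 2.1 hold, and let the honest nodes run the algorithm of Section III. Suppose that node $k$ is joined to $n$ nodes of noise level at most one by honest paths of length at most $D$, where $D\ge1$. Then, for every attack and every $\mu\in\mathcal M$,
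$$\eta_k\le\frac{1+\kappa^2\mu}{2-\mu}\Big(\frac\mu n+\frac\varepsilon\mu\Big)+D\big(10\mu\sqrt{\bar\varepsilon}+16\bar\varepsilon\big).\tag{12}$$

**Corollary 4.6:** Suppose in addition that $\varepsilon\le\mu_0^4$, $D\le\varepsilon^{-1/2}$, and $T\ge(C_0H^6/\varepsilon)^4$. Put
$$n^o=\min\{n,\,1/(D\sqrt\varepsilon)\},\qquad\mu^o=\sqrt{n^o\varepsilon}\in[\varepsilon^{1/2},\varepsilon^{1/4}].$$

a) If $\mathcal M$ contains a stepsize within a factor two of $\mu^o$, then
$$\eta_k\le C\big(\sqrt{\varepsilon/n}+\sqrt D\,\varepsilon^{3/4}\big).$$

b) If $nD\sqrt\varepsilon\le1$ and $\mu^o\in\mathcal M$, then $\eta_k\le(1+CnD\sqrt\varepsilon)\sqrt{\varepsilon/n}$.

*Proof:* We have $\bar\varepsilon\le3\varepsilon$ and $\mu^o/n\le\varepsilon/\mu^o=\sqrt{\varepsilon/n^o}$. Moreover,
$$D\varepsilon\le D\mu^o\sqrt\varepsilon=(n^oD\sqrt\varepsilon)\sqrt{\varepsilon/n^o},\qquad\mu^o\le n^oD\sqrt\varepsilon\le1.$$
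Both claims follow by substitution into (12). ∎

**Remark 4.7:** In the scalar Gaussian model, the centralized Kalman filter for $n$ unit-noise nodes has steady-state error $(1+o(1))\sqrt{\varepsilon/n}$ as $n\varepsilon\to0$. Part b) matches it, including the constant, whenever $nD\sqrt\varepsilon\to0$.

## V. LOWER BOUND FOR ARBITRARY ALGORITHMS

We now show that the term $\sqrt D\,\varepsilon^{3/4}$ is unavoidable. The attackers will make the honest nodes behave as part of a much larger network, whose sensors have strongly correlated errors. Throughout this section, we use the scalar Gaussian model and fix a $b$-bit algorithm, which may depend on the graph and on all statistics. We condition on its public seed.

### A. The Network and Its Covering Tree

A *diamond* consists of an entry node and an exit node, joined through two parallel *relays*. The graph $G(n,L)$ has a *hub* and $n$ legs. Each leg starts at the hub with a path of $L$ links. It continues with $2L$ diamonds, each followed by one link, and ends at a *source*. The link after the $L$th diamond is the *middle link*. There are $9nL+1$ nodes, and each source is at distance $7L$ from the hub.

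Sources have unit noise variance. Let $J_0$ be the sum of $\sigma_k^{-2}$ over all other nodes. We assume
$$L\sqrt\varepsilon<1,\qquad J_0\le1/(L\sqrt\varepsilon).\tag{13}$$
Put $r=\lceil(L\sqrt\varepsilon)^{-1/2}\rceil\ge2$. Then $J_0\le r^2$ and $1\le r^2L\sqrt\varepsilon\le4$.

Exactly one relay in each diamond will be an attacker. The honest nodes then induce a tree, and none of them has more than one dishonest neighbor.

Let $\widetilde G$ be the universal covering tree of $G(n,L)$. Each of its vertices is a copy of a node $k$ and is adjacent to exactly one copy of each neighbor of $k$. Any copy of $k$ can be mapped to any other by an automorphism that preserves these labels. Once data and seeds are assigned to the vertices, the algorithm can be run on $\widetilde G$, with every copy of $k$ executing the program of $k$.

Deleting the copies of the hub splits $\widetilde G$ into components, called *blocks*. Contracting each block in $\widetilde G$ gives a tree $\mathcal T$, whose vertices alternate between hub copies $h$ and blocks $\beta$. Fix a hub copy $h_0$. It is adjacent to $n$ blocks $\beta_1,\dots,\beta_n$, one for each leg.

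If a block has distance $d$ from $h_0$ in $\mathcal T$, its source copies have distance at least $dL$ from $h_0$ in $\widetilde G$. Indeed, every step in $\mathcal T$ traverses a copy of an initial path of $L$ links.

### B. A Null Model With Little Information

**Lemma 5.1:** Let $\lambda_j=\cos\frac{(2j-1)\pi}{2r}$ and $\omega_j=\sqrt{1+\lambda_j}/r$ for $j=1,\dots,r$. Then
$$\sum_j\frac{\omega_j^2}{1-\lambda_j^2}=1,\qquad\sum_j\frac{\omega_j^2\lambda_j^2}{1-\lambda_j^2}=1-\frac1r.\tag{14}$$
Moreover, every polynomial $P$ of degree less than $r$ satisfies
$$\sum_j\omega_j^2P(\lambda_j)^2\ge P(1)^2/r^2.\tag{15}$$

*Proof:* The $\lambda_j$ are the zeros of the Chebyshev polynomial $T_r$. Hence $\sum_j(1-\lambda_j)^{-1}=T_r'(1)/T_r(1)=r^2$, which is the first identity. The second follows because $\sum_j\omega_j^2=1/r$.

Since $|T_r'(\lambda_j)|=r(1-\lambda_j^2)^{-1/2}$, Lagrange interpolation gives
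$$|P(1)|\le\sum_j\frac{|P(\lambda_j)|}{(1-\lambda_j)|T_r'(\lambda_j)|}=\sum_j\frac{\omega_j|P(\lambda_j)|}{\sqrt{1-\lambda_j}}.$$
The Cauchy–Schwarz inequality yields (15). ∎

The following variables are drawn independently at each time, and we omit their time index. Let $X_1,\dots,X_r$ be independent centered Gaussian fields on $\mathcal T$, where $X_j$ has covariance $\lambda_j^{\,d}$ between vertices at distance $d$. Whichever vertex is chosen as the root, the innovations
$$X_j(\text{child})-\lambda_jX_j(\text{parent})\sim N(0,1-\lambda_j^2)\tag{16}$$
are independent of each other and of the root values. Put $U(\beta)=\sum_j\omega_jX_j(\beta)$.

In the *null model* $\mathbb P_0$, a source copy $s$ in block $\beta$ observes
$$w+U(\beta)+\xi_s,\tag{17}$$
where the private noises $\xi_s\sim N(0,1-1/r)$ are independent of everything else. All copies of a nonsource node $k$ observe the same data $d_k(i)$. Every vertex has its own private seed. The model and the execution of the algorithm are invariant in law under the label-preserving automorphisms of $\widetilde G$.

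**Lemma 5.2:** Let $\psi_i$ be the output of $h_0$, and put $\tau=rL$ and $V=\sqrt L\,\varepsilon^{3/4}/33$. For $i\ge\tau$,
$$\mathbb P_0\big(|w_i-\psi_i|\ge\sqrt V/2\big)\ge0.61.$$

*Proof:* Consider a time $t>i-\tau$. Source data of time $t$ can affect $\psi_i$ only if they come from one of finitely many blocks at distance less than $r$ from $h_0$ in $\mathcal T$. For coefficients $\alpha_\beta$ on these blocks, let
$$P(\lambda)=\sum_\beta\alpha_\beta\lambda^{\operatorname{dist}(\beta,h_0)}.$$
The covariance of $\sum_\beta\alpha_\beta X_j(\beta)$ with the unit-variance variable $X_j(h_0)$ is $P(\lambda_j)$. Hence, by (15),
$$\operatorname{Var}\sum_\beta\alpha_\beta U(\beta)\ge\sum_j\omega_j^2P(\lambda_j)^2\ge\frac1{r^2}\Big(\sum_\beta\alpha_\beta\Big)^2 .$$
These variables $U(\beta)$ can therefore be represented as a common $N(0,r^{-2})$ term plus a Gaussian remainder vector independent of it.

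Reveal to the estimator these remainders, all private noises and seeds, and all variables of times up to $i-\tau$. At each later time, what remains amounts to one Gaussian observation of $w_t$ with precision $r^2+J_0\le2r^2$.

Let $\Lambda$ be the posterior precision matrix of $(w_{i-\tau+1},\dots,w_i)$, and let $f=(1,2,\dots,\tau)^{\mathsf T}/\tau$. By Cauchy–Schwarz, the posterior variance of $w_i$ is at least
$$\frac1{f^{\mathsf T}\Lambda f}\ge\frac1{(\varepsilon\tau)^{-1}+2r^2\tau}=\frac{\varepsilon rL}{1+2r^4L^2\varepsilon}\ge V.\tag{18}$$
The posterior is Gaussian, so it gives mass at most $0.39$ to any interval of length $\sqrt V$. ∎

### C. The Attack

For an adjacent hub copy $h$ and block $\beta$, define
$$\zeta(h,\beta)\triangleq-\sum_j\frac{\omega_j\lambda_j}{1-\lambda_j^2}\big(X_j(h)-\lambda_jX_j(\beta)\big).\tag{19}$$
Rooting $\mathcal T$ at $\beta$ and using (14) and (16), we see that $\zeta(h,\beta)$ has the same law as a private noise. On the other hand, direct calculation gives
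$$U(\beta)+\zeta(h,\beta)=\sum_j\frac{\omega_j}{1-\lambda_j^2}\big(X_j(\beta)-\lambda_jX_j(h)\big).\tag{20}$$
Rooting $\mathcal T$ at $h$ instead shows that the variables (20), for the $n$ blocks adjacent to $h$, are *independent standard Gaussians*.

Choose the honest relay of each diamond uniformly and independently. The honest tree has a unique copy in $\widetilde G$ containing $h_0$. Let $s_m\in\beta_m$ be the source of leg $m$ in this copy. The *planted model* $\mathbb P_1$ is the null model with one change: at every time,
$$\xi_{s_m}=\zeta(h_0,\beta_m),\qquad m=1,\dots,n.\tag{21}$$
By (20), the data on this copy of the honest tree have exactly the law prescribed by (2).

The attackers realize $\mathbb P_1$ as follows. After time $t$, they know $w_t$ and the true source noises. They sample the fields and remaining private noises of time $t$ from their conditional law under $\mathbb P_1$, given that the variables (20) at $h_0$ equal the true noises. They simulate all vertices of $\widetilde G$ outside the copy of the honest tree; only finitely many matter. An attacker sends each honest neighbor $k$ the message produced by its own copy adjacent to the copy of $k$.

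This attack is causal and uses no private seed of an honest node. By induction on time, the true hub produces the same outputs as $h_0$ under $\mathbb P_1$.

### D. Indistinguishability

The correlation (21) links one of $2^L$ source copies on one side of a middle link to one of $2^L$ hub copies on the other. We show that the link carries too little information to expose it.

**Lemma 5.3:** The laws of $(w_i,\psi_i)$ under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $2n\sqrt{bT/2^L}$.

*Proof:* Here $\xi_s$ and $\zeta$ denote entire length-$T$ sequences, with common law $Q$. Let $K=2^L$ and $\theta=\sqrt{bT/K}$.

*1) An information inequality.* Suppose that $Z_1,\dots,Z_K$ and $W$ are independent, and that $\Pi$ takes at most $2^{2bT}$ values. Then
$$\sum_xI(Z_x;\Pi,W)\le I(Z_1,\dots,Z_K;\Pi\mid W)\le2bT\ln2 .$$
The inequalities of Pinsker and Jensen give
$$\frac1K\sum_x\mathrm{TV}\big(\mathrm{law}(Z_x,\Pi,W),\ \mathrm{law}(Z_x)\otimes\mathrm{law}(\Pi,W)\big)\le\theta.\tag{22}$$

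*2) Factorization.* Fix the choices of honest relays between the hub and the middle links. They determine one copy of the middle link in each $\beta_m$. Removing these $n$ links splits $\widetilde G$ into a central piece containing $h_0$ and $n$ outer pieces. Let $\Pi_m$ record all messages on the $m$th link, and let $\Pi=(\Pi_1,\dots,\Pi_n)$.

The remaining relay choices make $s_m$ uniform among $K$ distinct source copies in the $m$th outer piece. We use the following notation.

- $\Xi_m$ collects the private noises of these $K$ copies.
- $W$ collects all other primitive variables: the parameter, nonsource data, seeds, fields, and private noises outside $\Xi_1,\dots,\Xi_n$.
- $W_m$ is the part of $W$ needed by the $m$th outer piece: the parameter, nonsource data, the seeds and other private noises in that piece, and the field values at blocks meeting it.

The law of $W$ is the same in both models, and $(w_i,\psi_i)$ is a function of $(W,\Pi)$.

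The event $\Pi=\pi$ occurs exactly when every piece, given the incoming messages listed in $\pi$, produces the outgoing messages listed in $\pi$. Its indicator thus has the form
$$A_0(\pi,W)\prod_mA_m(\pi_m,W_m,\Xi_m).$$
Let $\bar A_m$ be the integral of $A_m$ over $\Xi_m\sim Q^{\otimes K}$. Let $\bar A_m(y)$ be the same integral with one uniformly chosen coordinate fixed at $y$. With $\zeta_m=\zeta(h_0,\beta_m)$, which is a function of $W$, we have
$$\mathbb P_0(\pi\mid W)=A_0\prod_m\bar A_m,\qquad\mathbb P_1(\pi\mid W)=A_0\prod_m\bar A_m(\zeta_m).$$
Set $\rho_m(y)=\bar A_m(y)/\bar A_m$. This function is determined by $(\Pi_m,W_m)$ and is defined $\mathbb P_0$-almost surely. The total variation distance between the two laws of $(W,\Pi)$ equals
$$\mathrm E_0\Big(1-\prod_m\rho_m(\zeta_m)\Big)_+\le\sum_m\mathrm E_0\big(1-\rho_m(\zeta_m)\big)_+.\tag{23}$$
The rest of the proof takes place in the null model.

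*3) The source copy is hidden.* Given $(W,\Pi)$, the vector $\Xi_m$ has density $A_m/\bar A_m$ with respect to $Q^{\otimes K}$. This density depends only on $(\Pi_m,W_m)$. Hence $\rho_m$ is the average of the $K$ marginal densities of $\Xi_m$ given $(\Pi_m,W_m)$. For an independent $\zeta'\sim Q$, convexity and (22) give
$$\mathrm E_0\big(1-\rho_m(\zeta')\big)_+\le\theta.\tag{24}$$

*4) The hub copy is hidden.* Since $(1-\rho_m)_+\in[0,1]$, replacing $\zeta'$ by $\zeta_m$ in (24) costs at most
$$\mathrm{TV}\big(\mathrm{law}(\zeta_m,\Pi_m,W_m),\ Q\otimes\mathrm{law}(\Pi_m,W_m)\big).\tag{25}$$
We average (25) over the $K$ relay choices $x$ between the hub and the middle link of leg $m$.

Fix one copy of that link, in a block $\beta$, and denote its transcript and outer variables by $\Pi_*$ and $W_*$. Following route $x$ from this link leads to a hub copy $h_x$. These $K$ copies are distinct, adjacent to $\beta$ in $\mathcal T$, and outside the outer piece. By invariance under the automorphism taking $h_0$ to $h_x$, the triple in (25) has, under choice $x$, the law of
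$$(\zeta(h_x,\beta),\Pi_*,W_*).$$
Root $\mathcal T$ at $\beta$. Then $\zeta(h_x,\beta)$ depends only on the innovations at the child $h_x$. The field values in $W_*$ depend only on the root values and on innovations in other branches. Thus the $K$ variables $\zeta(h_x,\beta)$ and $W_*$ are independent. By (22), the average of (25) is at most $\theta$.

Each term of (23) therefore has average at most $2\theta$, which proves the lemma. ∎

### E. Resulting Bound

Suppose that $64n^2bT\le2^L$. By Lemmas 5.2 and 5.3, the hub's error under attack is at least $\sqrt V/2$ with probability at least $0.61-0.25=0.36$, at each time $i\ge\tau$. Its mean-square error is then at least $0.09V$.

Since $\tau\le2\varepsilon^{-1/2}$, this applies to at least half of the horizon when $T\ge4\varepsilon^{-1/2}$. The resulting bound holds on average over the public seed and the placement of attackers, and hence for some fixed placement. We have proved our second main result.

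**Theorem 5.4 (Limit of Cooperation):** Consider the scalar Gaussian model on $G(n,L)$, with unit-noise sources and condition (13). Let $T\ge4\varepsilon^{-1/2}$ and
$$bT\le2^L/(64n^2).$$
For every $b$-bit algorithm, there is an attack by one relay in each diamond under which
$$\eta_{\mathrm{hub}}\ge10^{-3}\sqrt L\,\varepsilon^{3/4},\tag{26}$$
although all $n$ sources are joined to the hub by honest paths of length $7L$.

## VI. PERFORMANCE COMPARISON

### A. Matching Bounds

Let $D=7L$ and $N=9nL+1$. Consider scalar Gaussian networks with $N$ nodes, noise variances at most $N$, and a distinguished node $k$. Call an attack *admissible* if it leaves $n$ nodes of variance at most one joined to $k$ by honest paths of length at most $D$. Define
$$\eta^\star\triangleq\sup_{\text{networks}}\ \inf_{b\text{-bit algorithms}}\ \sup_{\text{admissible attacks}}\eta_k,$$
where the first supremum is over networks that have an admissible attack.

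**Corollary 6.1:** There are absolute constants $c,C$ such that, if
$$\varepsilon\le c,\qquad D\le\varepsilon^{-1/2},\qquad T\ge C(N/\varepsilon)^{16},\qquad4\log_2T\le b\le\frac{2^{D/7}}{64n^2T},$$
then
$$c\big(\sqrt{\varepsilon/n}+\sqrt D\,\varepsilon^{3/4}\big)\le\eta^\star\le C\big(\sqrt{\varepsilon/n}+\sqrt D\,\varepsilon^{3/4}\big).$$

*Proof:* For the upper bound, use Corollary 4.6 with $\mathcal M=\{\mu^o\}$ and $H\le C\sqrt{N/\varepsilon}$. The quantizer has $2T^3+1\le2^b$ values.

For the lower bound, use $G(n,L)$ with variance $N$ at every nonsource node, so that $J_0\le1$. Theorem 5.4 gives the second term, which dominates the first if $n\varepsilon>1$. If $n\varepsilon\le1$, let all nodes be honest. Their total precision is at most $2n$. The argument for (18), with $\tau=\lceil(n\varepsilon)^{-1/2}\rceil$, gives a mean-square error of at least $\sqrt{\varepsilon/n}/5$ at every time $i\ge\tau$. ∎

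When $n$, $b$, and $T$ are polynomial in $1/\varepsilon$, the upper restriction on $b$ holds as soon as $D$ exceeds a suitable multiple of $\log(1/\varepsilon)$. We have not optimized the degree of the polynomial required of $T$.

### B. Trusted Nodes or Unlimited Bandwidth

The floor needs both distrust and limited bandwidth. Suppose that nodes forward their private filters along all walks of $D$ steps, with pauses allowed. Node $k$ projects the at most $N^D$ received copies by $\mathcal P_{2B}$ and uses them as candidates in Steps 3 and 4.

Their number enters (5) only through $\ln m_k\le D\ln N$. For $D\varepsilon\le1$, the proof in the Appendix gives (9) for each honestly forwarded sequence $y_i=s^\mu_{p,i-D}$. Averaging over $p$, as in Section IV-D, yields
$$\eta_k\le F_n(\mu)+D\varepsilon+2\gamma .$$
With $\mu=\min\{\sqrt{n\varepsilon},\mu_0\}$ and $\gamma\le\varepsilon$, this is $O(\sqrt{\varepsilon/n}+D\varepsilon)$. The horizon is still polynomial, but the messages can be exponentially long. If the honest paths are known, forwarding $n$ estimates is enough.

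**TABLE I. MSD in the setting of Corollary 6.1**

| Setting | MSD |
|---|---|
| One unit-noise node alone | $\Theta(\sqrt\varepsilon)$ |
| Unknown attackers, bounded communication | $\Theta(\sqrt{\varepsilon/n}+\sqrt D\,\varepsilon^{3/4})$ |
| Unknown attackers, unlimited communication | $O(\sqrt{\varepsilon/n}+D\varepsilon)$ |
| Known honest paths, $n$ estimates per link | $O(\sqrt{\varepsilon/n}+D\varepsilon)$ |

### C. Networks of Identical Nodes

The matching lower bound uses noisy relays. A weaker obstruction remains when all nodes are equally accurate.

**Corollary 6.2:** Let $A\ge3$ be an integer with $AL^{3/2}\sqrt\varepsilon<1$, and put $n=\lfloor A/(9L^{3/2}\sqrt\varepsilon)\rfloor$. Suppose that $T\ge4\varepsilon^{-1/2}$ and $64n^2bT\le2^L$. There is a scalar Gaussian network of $N'=\Theta(A^3/\sqrt{L\varepsilon})$ unit-noise nodes on which every $b$-bit algorithm has
$$\eta_{\mathrm{hub}}\ge cA\sqrt{\varepsilon/N'}$$
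under some attack. More than three quarters of the nodes are honest, and each of them has an honest path of length at most $7L+1$ to the hub.

*Proof:* Let $n_0=A^2L$, and attach $n_0-1$ leaves to every source of $G(n,L)$. Then $N'=\Theta(nn_0)$. Multiply all data by $\sqrt{n_0}$. The drift level becomes $n_0\varepsilon$, and the average of a source and its leaves has unit noise variance.

A single source can generate the individual Gaussian measurements from this average and its private seed, and so simulate its leaves. We thus obtain an algorithm on $G(n,L)$ with
$$J_0\le\frac{9nL}{n_0}\le\frac1{L\sqrt{n_0\varepsilon}}.$$
Theorem 5.4 applies with drift level $n_0\varepsilon$. Undoing the scaling gives $\eta_{\mathrm{hub}}\ge10^{-3}L^{1/4}\varepsilon^{3/4}A^{-1/2}$, whereas $\sqrt{\varepsilon/N'}=\Theta(L^{1/4}\varepsilon^{3/4}A^{-3/2})$. ∎

Take $D$ polylogarithmic and $bT$ polynomial in $1/\varepsilon$, subject to the conditions above. Corollaries 4.6 and 6.2 then locate a threshold at $\varepsilon^{-1/2}$ identical nodes, up to logarithmic factors. Below it, the adaptive combiner attains the centralized error of the honest nodes. Above it, there are networks on which no algorithm within the budget does.

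## VII. CONCLUSION

We determined the worst-case order of the tracking error for networks with unknown attackers and bounded communication. In the regime of Corollary 6.1, a convex adaptive combiner that remembers its disagreements pools the data of about $\min\{n,1/(D\sqrt\varepsilon)\}$ nodes, and no algorithm can guarantee a larger order. The local minimum variance principle of [1], applied to suitable candidates, is therefore optimal in this sense.

The upper bound concerns time-averaged error and requires nonsingular local regressor covariances. The lower bound concerns a specific family of graphs and computationally unrestricted attackers. The optimal error for a given graph, and for identical nodes beyond the threshold, remains open.

## APPENDIX: PROOF OF LEMMA 4.2

We omit the index $k$ where possible. Recall that $T=B^8$ and $\nu=B^{-6}$. By construction, $|g^\mu_{\ell k,i}|\le4B/\mu$. Thus all candidates, including those supplied by attackers, satisfy
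$$|y_{j,i}-o_i|\le6BH.$$
Also, $\|e_i\|_2\le CHB$, and (4) gives $\|z_i(\psi_i)\|_2\le CHB$. We will use the following elementary bound: if $\|Z\|_8\le CH$, then
$$\|(|Z|-B)_+\|_2\le\big(\mathrm E|Z|^8/B^6\big)^{1/2}\le CH^4B^{-3}.\tag{27}$$

*1) Combiner update.* Put $G_{j,i}=z_i(\psi_i)^{\mathsf T}(y_{j,i}-o_i)$. Hoeffding's lemma gives
$$\ln\sum_jc_j(i)e^{\nu G_{j,i}}\le\nu\sum_jc_j(i)G_{j,i}+\frac{\nu^2}2\max_jG_{j,i}^2 .$$
The left sides sum over $i$ to $\ln\big(m_k^{-1}\sum_j\exp(\nu\sum_iG_{j,i})\big)$. Hence, for every $j$ and every realization,
$$\sum_iz_i(\psi_i)^{\mathsf T}(y_{j,i}-\phi_i)\le\frac{\ln m_k}\nu+\frac\nu2\sum_i\max_{j'}G_{j',i}^2 .$$
The vectors $y_{j,i},\phi_i,\psi_i$ are $\mathcal F_i$-measurable. Taking expectations and dividing by $T$,
$$\langle e,y_j-\phi\rangle\le HB^{-2}+C\nu H^4B^4\le CH^4B^{-2}.\tag{28}$$

*2) Output projection.* Since $\psi_i=\mathcal P_B(\phi_i)$, we have $(\mathcal P_B(w_i)-\psi_i)^{\mathsf T}(\phi_i-\psi_i)\le0$. Therefore
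$$e_i^{\mathsf T}(\phi_i-\psi_i)\le6BH\,(|w_i-o_i|-B)_+ .$$
By Lemma 4.1 and (27),
$$\langle e,\phi-\psi\rangle\le CH^5B^{-2}.\tag{29}$$

*3) Rounding and projection of candidates.* Let $\ell$ be honest. The moment inequality used in Lemma 4.1 gives $\|w_i\|_8\le C\sqrt T$, so $\|\psi_{\ell,i}\|_8\le CH\sqrt T$. The error in rounding a vector $\psi$ is at most $\sqrt M\,(1/T+|\psi|^2/T^2)$. Its $L^2$ norm is thus at most $CH^2/T$.

Next, $\psi_{\ell,i-1}$ lies within $B$ of $o_{\ell,i-1}$, where $o_{\ell,0}=0$. Its distance from the ball of radius $2B$ about $o_{k,i}$ is therefore at most $(|o_{\ell,i-1}-o_{k,i}|-B)_+$. The difference $o_{\ell,i-1}-o_{k,i}$ is a signed sum of two private errors and $q_i$, so (27) applies. Since projection is nonexpansive,
$$\|x_{\ell k,i}-\psi_{\ell,i-1}\|_2\le CH^4B^{-3}.$$
By (27), the same bound holds for $\mathcal P_{2B}(s^\mu_{k,i})-s^\mu_{k,i}$. Summing the geometric series in Step 2 of the algorithm gives
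$$\|g^\mu_{\ell k,i}-g_{i-1}\|_2\le CH^5B^{-3}.$$
Each sequence $y$ in the lemma thus has a corresponding candidate $y_j$ with $\|y-y_j\|\le CH^5B^{-3}$. Consequently,
$$\langle e,y-y_j\rangle\le CH^6B^{-2}.\tag{30}$$
Adding (28)–(30) proves (9), because $B^{-2}=T^{-1/4}$. ∎
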